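# The Context Bootstrap for Statistics of Bounded Circuit Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The context bootstrap of Bühlmann and Wyner resamples a categorical time series from a fitted variable length Markov chain. It can be applied to any statistic, but its theory has rested on Gaussian limits. We treat all statistics that are determined by polylogarithmically many circuits of bounded depth and quasi-polynomial size. These include longest runs and repeats, shortest absent words and waiting times. The source is a stationary chain on a finite alphabet. Its transition probabilities are bounded away from zero, and the past beyond lag $k$ changes them by $O(k^{-a})$ for some $a>1$.

We prove that the context bootstrap is consistent in total variation for every such statistic if and only if the influence of the past decays faster than every power of $k$. No limit distribution is needed. Under the same decay it also reproduces, on the scale $\sqrt n$, the centered law of statistics whose increments are polylogarithmic and of bounded depth.

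For events of depth $d\ge2$ and size $n^b$ the error is uniformly $O((\log n)^{d-1-a})$. For binary data and $b\ge6$, no resampling scheme has a better worst-case rate in this uniform sense.

**Key words and phrases.** Average sensitivity, bootstrap, categorical time series, chain of infinite order, context algorithm, coupling, longest repeat, minimax rate, switching lemma.

**Short title:** Context Bootstrap and Circuit Depth

## 1 Introduction

Much of the analysis of categorical sequences is about patterns. In a DNA string one looks for the longest repeat, the best local alignment or the shortest absent word. In a series of extreme events one looks for the longest run or the densest cluster. Such statistics are not smooth functions of means. Their laws are usually derived one at a time, cf. Arratia et al. (1986), and often have no limit. Resampling the observations directly is of little help. The blockwise bootstrap of Künsch (1989) creates repeats by copying, and with full resample size it fails for maxima, cf. Athreya et al. (1999).

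Bühlmann and Wyner (1999) proposed to fit a variable length Markov chain by a version of the algorithm of Rissanen (1983) and to simulate from the fit. They stressed that this context bootstrap is a plug-in rule, available for any measurable statistic, and they proved its validity for smooth functions of means. Sources with infinite memory were studied by Bühlmann (2002) and Ferrari and Wyner (2003). Collet et al. (2005) bootstrap the mean of a chain of infinite order, and Belloni and Oliveira (2018) calibrate context tree estimators by a high-dimensional central limit theorem. These bootstrap results all rest on Gaussian approximation. They leave open how far the plug-in rule can be trusted.

Some restriction is needed. For fair coin tosses, the bootstrap probability that heads are in the majority does not converge to $1/2$. We restrict only the logical form of the statistic. It may be built from arbitrary functions of short words by a bounded number of maxima, minima and truncated counts. In other words, it is computed by circuits of bounded depth.

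We consider sources with transition probabilities bounded away from zero and memory decaying like $k^{-a}$, $a>1$. We show that the bootstrap sample and a fresh sample from the source can be coupled so that each event of depth $d$ and polynomial size has the same outcome in both, except with probability $O((\log n)^{d-1-a})$. Each additional layer thus costs one power in the decay of the memory. For binary data this price is unavoidable in the minimax sense. We also characterize, within this class, the individual sources for which all statistics of bounded depth can be bootstrapped. For these sources we further treat small tail probabilities, and statistics such as the number of distinct words, which have fluctuations on a larger scale.

The idea comes from complexity theory. Circuits of bounded depth have small average sensitivity (Linial et al., 1993; Boppana, 1997), by the switching lemma of Håstad (1986). They cannot detect a small bias in independent coin tosses; see Shaltiel and Viola (2010), Aaronson (2010) and Cohen et al. (2014) for this coin problem. Our Theorem 3.2 extends that fact to dependent sequences and to biases that depend on the past, without loss in the exponent.

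Section 2 introduces the sources and the statistics. Section 3 bounds the error of the fitted transition probabilities and states the stability theorem. Section 4 contains the bootstrap results, and section 5 the proofs.

## 2 Sources and statistics

### 2.1 Chains with decaying memory

Let $\mathcal X$ be an alphabet with $2\le q<\infty$ symbols. Words are written in the order of time, so that $uw$ extends $w$ into the past and $wx$ extends it into the future. A *kernel* $p(x|z)$ gives the law of the next symbol after an infinite past $z$. Put

$$v_k(p)=\sup\{|p(x|z)-p(x|z')|:\ x\in\mathcal X,\ z\text{ and }z'\text{ share their last }k\text{ symbols}\},\qquad k\ge0,$$

and $\|p-p'\|=\sup_{x,z}|p(x|z)-p'(x|z)|$. We observe $X_1,\dots,X_n$, $n\ge3$, from a stationary process with law $P$ and kernel $p$. For words we write $P(w)$ and $P(x|w)=P(wx)/P(w)$. We use two assumptions.

**(A1)** For constants $\varepsilon>0$, $B>0$ and $a>1$, we have $p\ge\varepsilon$ and $v_k(p)\le Bk^{-a}$ for all $k\ge1$.

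**(A2)** For every $r>0$, $v_k(p)=O(k^{-r})$.

Let $\mathcal P$ be the class of laws satisfying (A1) with given $\varepsilon,B,a$. Our bounds under (A1) are uniform over $\mathcal P$, so the source may change with $n$. Both assumptions hold for every chain of finite order with positive transition probabilities, and for every function of such a chain, taken on its range. Transition probabilities that vanish or tend to zero are not covered.

### 2.2 Statistics of bounded depth

**Definition 2.1** A *literal* is a condition $x_t\in E$ on $x\in\mathcal X^n$, where $E\subseteq\mathcal X$. A *circuit* combines literals by AND and OR gates with any number of inputs. Its size is the number of gates, and its depth is the largest number of gates on a path. We denote by $\mathcal C(d,S)$ the class of events $A\subseteq\mathcal X^n$ computed by a circuit of depth at most $d$ and size at most $S$.

We always take $d\ge2$ and $S\ge1$. The class is closed under complements. Any property stated with a fixed number of quantifiers over positions has bounded depth and polynomial size: replace "there exists" by OR and "for all" by AND.

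**Definition 2.2** A sequence of statistics $T_n$ on $\mathcal X^n$ has *bounded depth* if there are constants $d$ and $b\ge1$ such that

$$T_n=g_n(1_{A_1},\dots,1_{A_m}),\qquad m\le(\log n)^b,\qquad A_i\in\mathcal C\big(d,\exp((\log n)^b)\big).$$

The function $g_n$ is arbitrary.

Every function of polylogarithmically many symbols has bounded depth. Applied to statistics with common constants $d,b$, the following operations preserve the property:

- an arbitrary function of polylogarithmically many of them;
- the maximum or minimum of at most $\exp((\log n)^b)$ of them;
- the sum of at most $\exp((\log n)^b)$ indicators, truncated at a polylogarithmic level.

Indeed, each event $\{T_n\in E\}$ is an OR of ANDs of the $A_i$ and their complements. The event that a maximum reaches $y$ is an OR. The event that a count reaches $j$ is an OR, over $j$-subsets, of ANDs. The result takes quasi-polynomially many values, and each binary digit of its rank is an OR of differences of such events.

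**Example 2.1** These operations produce the longest run, the longest repeat, the length of the shortest absent word and the waiting time for a given word. They also produce scan statistics and best gapped alignment scores over segments of polylogarithmic length, for any scoring rule.

**Example 2.2** The event that some word of length $k$ is repeated is

$$\bigcup_{s<t}\ \bigcup_{w\in\mathcal X^k}\{w\text{ occurs at }s\text{ and at }t\}.$$

For $k=O(\log n)$ it has depth 2 and polynomial size. So has the event that a scan or alignment statistic over segments of length $O(\log n)$ exceeds a given level. The event that some word of length $k=O(\log n)$ is absent has depth 3 and polynomial size.

## 3 Context algorithm and stability

### 3.1 Context algorithm

Let $N(w,x)$ be the number of occurrences of $wx$ in the data. Put $N(w)=\sum_xN(w,x)$ and $\hat p(x|w)=N(w,x)/N(w)$. With $D$ denoting the Kullback-Leibler divergence, define

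$$\Delta_{uw}=N(uw)\,D\big(\hat p(\cdot|uw)\,\|\,\hat p(\cdot|w)\big),\qquad u\in\mathcal X.$$

Fix $K>2q+3$, as in the 1997 version of Bühlmann and Wyner (1999). Their pruning procedure amounts to the following.

**Step 1** Call $uw$ *significant* if $N(uw)\ge2$ and $\Delta_{uw}\ge K\log n$.

**Step 2** Retain the empty word and all suffixes of significant words.

**Step 3** For a past $z$, let $\hat c(z)$ be its longest retained suffix, and put $\hat p(x|z)=\hat p(x|\hat c(z))$.

No bound is imposed on the depth of the tree. Put

$$k_0=\Big\lfloor\frac{\log n}{4\log(1/\varepsilon)}\Big\rfloor,\qquad k_1=\Big\lceil\frac{3\log n}{\varepsilon}\Big\rceil,\qquad \eta_n=v_{k_0}(p)+n^{-1/5}.$$

**Theorem 3.1** *Assume (A1). There is an event $\Omega_n$ of probability at least $1-Cn^{-1/10}$ on which all retained words are shorter than $k_1$, $\hat p\ge\varepsilon/2$, and*

$$\|\hat p-p\|\le C\eta_n .$$

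*The constant $C$ depends only on $q,\varepsilon,B,a,K$.*

The proof uses familiar martingale arguments, cf. Garivier and Leonardi (2011) and Oliveira (2015).

### 3.2 Stability

An error of order $\eta_n$ in every transition can make the laws of $n$ observations almost singular. The next result says that circuits of bounded depth cannot detect this.

**Theorem 3.2** *Let $P,P'$ be stationary laws with kernels $p,p'\ge\varepsilon$ such that $\sum_{k\ge0}\max\{v_k(p),v_k(p')\}\le V$. Put $\eta=\|p-p'\|$. There are constants $C$, depending only on $q,\varepsilon,V,d$, such that the following holds.*

*(i) There is a single coupling of samples $X\sim P$ and $X'\sim P'$ of length $n$ for which*

$$\mathbb P[1_A(X)\ne1_A(X')]\le C\eta\,(\log nS)^{d-1}\qquad\text{for all }d,\ S\text{ and }A\in\mathcal C(d,S).$$

*(ii) Let $A\in\mathcal C(d,S)$ be nonempty and put $\Lambda=\log(nS/P(A))$. If $C\eta\Lambda^d\le1$, then*

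$$\big|\log\big(P'(A)/P(A)\big)\big|\le C\eta\Lambda^d .$$

**Remark 3.1.** The coupling drives both chains with the same random numbers. The two samples may differ in about $n\eta$ places.

## 4 The context bootstrap

Let $\hat P$ be a stationary law with kernel $\hat p$. It is unique on $\Omega_n$. The bootstrap sample $X^*=(X_1^*,\dots,X_n^*)$ is drawn from $\hat P$, and $T_n^*=T_n(X^*)$. An asterisk on a probability, law or variance indicates conditioning on the data.

### 4.1 Consistency for statistics of bounded depth

**Theorem 4.1** *Assume (A1). On $\Omega_n$, given the data, $X^*$ can be coupled with a fresh sample $X^\circ\sim P$ so that*

$$\mathbb P^*[1_A(X^*)\ne1_A(X^\circ)]\le C\eta_n(\log nS)^{d-1}\qquad\text{for all }d,\ S\text{ and }A\in\mathcal C(d,S). \tag{4.1}$$

*Moreover, for such $A$ with $P(A)>0$,*

$$\big|\log\big(\hat P(A)/P(A)\big)\big|\le C\eta_n\big(\log(nS/P(A))\big)^d \tag{4.2}$$

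*whenever the right side is at most 1. The constant $C$ depends only on $q,\varepsilon,B,a,K,d$.*

**Remark 4.1.** For polynomial size, (4.1) is $O((\log n)^{d-1-a})$. Thus (A1) alone suffices for the events of depth 2 in Example 2.2, and $a>2$ suffices for absent words. If $a>d$, then (4.2) shows that polynomially small probabilities are estimated with vanishing relative error. The bounds hold for all events at once, so the event may be chosen after seeing the data.

The next theorem identifies the sources for which the whole class can be bootstrapped.

**Theorem 4.2** *Let $P$ be a fixed law satisfying (A1). The following are equivalent.*

*(i) For every sequence $T_n$ of bounded depth, the total variation distance between $\mathcal L^*(T_n^*)$ and $\mathcal L(T_n)$ tends to zero in probability.*

*(ii) Assumption (A2) holds.*

*If $v_k(p)$ decays exponentially, the distance in (i) is $O_P(n^{-c})$, where $c>0$ depends only on $P$.*

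**Remark 4.2.** Consider the blockwise bootstrap with block length $\ell$, where $\ell/\log n\to\infty$ and $\ell/n\to0$. By the birthday argument, two of the selected blocks overlap in at least $\ell/2$ positions with probability tending to one. The resample then has a repeat of that length. Under (A1) the true longest repeat is $O_P(\log n)$.

### 4.2 Statistics with increments of bounded depth

Sums over the whole sample must be centered, and they require a different condition. Let $z^{t,x}$ denote $z\in\mathcal X^n$ with $z_t$ replaced by $x$.

**(B1)** $T_n$ is real valued. The increments $z\mapsto T_n(z^{t,x})-T_n(z)$ are at most $(\log n)^b$ in absolute value and satisfy Definition 2.2, with the same $d,b$ for all $n,t,x$.

**Theorem 4.3** *Assume (A1), (A2) and (B1). For every $r>0$ there is a constant $C_r$ such that, on $\Omega_n$, the coupling of Theorem 4.1 satisfies*

$$\operatorname{Var}^*\big(T_n(X^*)-T_n(X^\circ)\big)\le C_r\,n(\log n)^{-r}.$$

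Hence the Wasserstein distance of order 2 between the laws of $T_n^*-\mathbb E^*T_n^*$ and $T_n-\mathbb ET_n$ is $o_P(\sqrt n(\log n)^{-r})$ for every $r$. If $\operatorname{Var}T_n\ge n(\log n)^{-r}$ for some $r$, then $\operatorname{Var}^*T_n^*/\operatorname{Var}T_n\to1$ in probability.

**Example 4.1** Condition (B1) holds for sums of bounded functions of windows of polylogarithmic length. For polylogarithmic $k$ it also holds for the number of distinct words of length $k$, and for the number $R_k$ of those occurring exactly once. A change of one symbol affects at most $2k$ words, and the increment is determined by these words and their numbers of other occurrences, truncated at 2.

Let $L_t$ be the length of the longest word starting at $t$ that also starts elsewhere in the sample. Then

$$\sum_t\min(L_t,k)=\sum_{j=1}^k(n-j+1-R_j)$$

satisfies (B1) as well. This is a truncated form of the sum in the entropy estimator of Grassberger (1989).

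### 4.3 Optimality

By a resampling scheme we mean any rule that assigns to the data a law $\hat Q$ on $\mathcal X^n$. Put

$$\rho(Q,P)=\max_{A\in\mathcal C(d,n^b)}|Q(A)-P(A)|,\qquad r_n=\min\{1,(\log n)^{d-1-a}\}.$$

**Theorem 4.4** *Let $q=2$, $\varepsilon<1/2$, $d\ge2$ and $b\ge6$. There are constants $c,C>0$ such that, for large $n$,*

$$c\,r_n\le\inf_{\hat Q}\sup_{P\in\mathcal P}\mathbb E\rho(\hat Q,P)\le\sup_{P\in\mathcal P}\mathbb E\rho(\hat P,P)\le C\,r_n .$$

Uniform consistency at depth $d$ is therefore possible exactly when $a>d-1$. The context bootstrap attains the optimal rate without knowing $a$ or $d$. The lower bound concerns the maximum over all events. It does not exclude a better method for one given statistic.

## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### Proof of Theorem 3.1

We may assume that $n$ is large. Write $\eta=\eta_n$. The following three statements hold with probability $1-O(n^{-1})$.

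(a) No word of length $k_1$ occurs twice. For two given starting points, the probability of a match is at most $(1-\varepsilon)^{k_1}\le n^{-3}$.

(b) $N(w)\ge\sqrt n$ for all $|w|\le k_0$. Each of the disjoint blocks of length $k_0$ equals a given word with conditional probability at least $\varepsilon^{k_0}\ge n^{-1/4}$, so Chernoff's bound applies.

(c) For all $|w|\le k_1$ with $N(w)>0$, and all pasts $z$ ending in $w$,

$$|\hat p(x|w)-p(x|z)|\le v_{|w|}(p)+C\sqrt{\log n/N(w)}. \tag{5.1}$$

For this, apply Azuma's inequality to the differences $1[X_{t+1}=x]-p(x|X_{\le t})$ along the first $j$ occurrences of $w$. Then take a union bound over the polynomially many triples $(w,x,j)$.

By (a), retained words are shorter than $k_1$. Put $m=\varepsilon\log n/(10q\eta^2)$. The main step is to show that, for some $c_1\in(0,1)$ and with probability $1-O(n^{-1/10})$,

$$uw\text{ significant and }|w|\ge k_0\quad\Longrightarrow\quad N(uw)>c_1m. \tag{5.2}$$

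Partition the occurrences of $w$ into classes, one of which consists of the occurrences of $uw$. Let $N_i$ be the class sizes and $\hat p_i$ the empirical laws of the following symbols. The pooled law $\hat p(\cdot|w)$ minimizes $\sum_iN_iD(\hat p_i\|\nu)$ over laws $\nu$. Hence

$$\Delta_{uw}\le\sum_iN_iD(\hat p_i\|\nu)\qquad\text{for every }\nu. \tag{5.3}$$

Let $k_0\le|w|\le k_1$. Use two classes, $uw$ and the rest, and take $\nu=p(\cdot|z)$ for a fixed past $z$ ending in $w$. Condition on the process up to the end of the first occurrence of $w$, and continue the process beyond $n$ if necessary. In either class, each successive symbol has a conditional law within $\eta$ of $\nu$ in every coordinate. The likelihood ratio of the first $j\le m$ such symbols with respect to $\nu^{\otimes j}$ therefore has second moment at most $(1+q\eta^2/\varepsilon)^j\le n^{1/10}$ under $\nu^{\otimes j}$.

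Let $\hat\nu_j$ be the empirical law of these symbols. Under $\nu^{\otimes j}$, the event $jD(\hat\nu_j\|\nu)\ge(K/2)\log n$ has probability at most $(j+1)^{q-1}n^{-K/2}$, by the method of types. By the Cauchy-Schwarz inequality its actual conditional probability is at most $n^{1/20}(j+1)^{(q-1)/2}n^{-K/4}$.

The expected number of words of length at most $k_1$ that occur in the data is at most $nk_1$, and $m\le n^{2/5}\log n$. The union bound is thus a power of $\log n$ times $n$ to the power

$$1+\frac1{20}+\frac{q+1}5-\frac K4<\frac12-\frac{3q}{10}\le-\frac1{10}.$$

So we may assume that $N_iD(\hat p_i\|\nu)<(K/2)\log n$ whenever $N_i\le m$.

Suppose that $0<N(uw)\le c_1m$. If $N(w)\le m$, then (5.3) gives $\Delta_{uw}<K\log n$. If $N(w)>m$, then (5.1) gives $|\hat p(x|w)-\nu(x)|\le C\eta$. Using (5.1) for $uw$ as well, we get

$$\begin{aligned}\Delta_{uw}-N(uw)D(\hat p(\cdot|uw)\|\nu)&=N(uw)\Big\{\sum_x\big(\hat p(x|uw)-\nu(x)\big)\log\frac{\nu(x)}{\hat p(x|w)}+D(\nu\|\hat p(\cdot|w))\Big\}\\&\le CN(uw)\,\eta\Big(\eta+\sqrt{\log n/N(uw)}\Big)\le C\sqrt{c_1}\log n.\end{aligned}$$

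For small $c_1$ this again gives $\Delta_{uw}<K\log n$, which proves (5.2).

Now fix a past $z$. If $|\hat c(z)|>k_0$, then $\hat c(z)$ is a suffix of a word as in (5.2). Hence $N(\hat c(z))>c_1m$, and (5.1) bounds the error by $C\eta$.

If $|\hat c(z)|\le k_0$, no longer suffix of $z$ is significant. By (b) and Pinsker's inequality, each step from $\hat c(z)$ to the suffix of length $k_0$ changes the estimate by at most $(K\log n)^{1/2}n^{-1/4}$. These changes add up to $O(n^{-1/5})$, and (5.1) applies to the suffix of length $k_0$. Thus $\|\hat p-p\|\le C\eta$, and $\hat p\ge\varepsilon/2$ for large $n$. □

### Proof of Theorem 3.2

We first bound the sensitivity of circuits under dependent laws. Let $X$ be a random element of $\mathcal X^n$ such that, for some $\lambda>0$,

$$\mathbb P[X_t=x\mid X_u,\ u\ne t]\ge\lambda\qquad\text{for all }t,x. \tag{5.4}$$

This property is preserved when coordinates are dropped or conditioned on. Let $I$ contain each index independently with probability $\alpha$, independently of $X$. The *restriction* $R$ fixes the coordinates outside $I$ at their values in $X$ and leaves those in $I$ free. Write $\operatorname{dt}(f|R)$ for the least depth of a decision tree for the restricted function, where a query reveals one coordinate.

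A *term* is an AND of nonempty literals on distinct coordinates. We say that a Boolean function has *width* $w$ if it, or its complement, is an OR of terms with at most $w$ literals each.

**Lemma 5.1** *Assume (5.4). If $f$ has width $w$ and $\alpha=\lambda/(8qw)$, then $\mathbb P[\operatorname{dt}(f|R)\ge j]\le2^{-j}$ for all $j\ge1$.*

Proof: We follow the encoding proof of the switching lemma by Razborov (1995), and observe that it needs only (5.4). We may assume that $f$ is an OR of terms, listed in a fixed order.

Consider the following decision tree. Find the first term not falsified so far. If there is none, output 0. If it has no free coordinate, output 1. Otherwise query all its free coordinates and repeat.

If $\operatorname{dt}(f|R)\ge j$, choose a path with at least $j$ queries by a fixed rule, and cut it after $j$ queries. It visits terms $F_1,\dots,F_l$, queries disjoint sets $I_1,\dots,I_l$ and receives answers $\pi_1,\dots,\pi_l$. Let $\sigma_i$ be the first assignment on $I_i$ that satisfies the corresponding literals of $F_i$. Let $R'$ extend $R$ by $\sigma_1,\dots,\sigma_l$. For each query, record its place within its term, its answer, and whether it is the last query of that term. There are at most $(2qw)^j$ records.

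The restriction $R'$ and the record determine $R$. Indeed, $F_1$ is the first term not falsified by $R'$, and the record then gives $I_1$ and $\pi_1$. After $\sigma_1$ is replaced by $\pi_1$, the first term not falsified is $F_2$, and so on.

By (5.4), the restriction $R'$ is at least $((1-\alpha)\lambda/\alpha)^j$ times as probable as $R$. Since $\alpha\le1/2$, the probability in question is at most $(4qw\alpha/\lambda)^j=2^{-j}$. □

Call $t$ *sensitive* for $f$ at $z$ if $f(z^{t,x})\ne f(z)$ for some $x$. Let $s_f(z)$ be the number of sensitive coordinates.

**Lemma 5.2** *Assume (5.4), and let $f=1_A$ with $A\in\mathcal C(d,S)$. For every $E\subseteq\mathcal X^n$ with $\pi=\mathbb P[X\in E]>0$,*

$$\mathbb E[1_E(X)s_f(X)]\le C\pi\log(e/\pi)\,\big(\log(nS/\pi)\big)^{d-1},$$

*where $C$ depends only on $q,\lambda,d$.*

Proof: As in Linial et al. (1993) and Boppana (1997), we iterate the switching lemma. Put $L=\lceil\log_2(nS/\pi)\rceil$. Apply $d$ successive restrictions, all using the values of $X$. In the first, a coordinate stays free with probability $\lambda/(8q)$, and in each later one with probability $\lambda/(8qL)$. Given the earlier restrictions, the free coordinates satisfy (5.4). The composition is a restriction $R$ with parameter $\alpha\ge cL^{1-d}$.

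Gates at height 1 have width 1. Suppose that before stage $i\ge2$ all gates of height less than $i$ have decision trees of depth at most $L$. Then each gate of height at most $i$ has width $L$. By Lemma 5.1, a gate of height $i$ has a decision tree of depth at most $L$ after stage $i$, except with probability $2^{-L}$. At the last stage we use the lemma with general $j$. This gives

$$\mathbb P[\operatorname{dt}(f|R)\ge j]\le2^{-j}+S2^{-L}.$$

On input $X$, a decision tree for $f|R$ must query every sensitive coordinate in $I$. As $I$ is independent of $X$,

$$\alpha\,\mathbb E[1_Es_f]\le\mathbb E[1_E\operatorname{dt}(f|R)]\le\sum_{j=1}^n\min(\pi,2^{-j})+nS2^{-L}\le C\pi\log(e/\pi).\qquad\square$$

We now construct the coupling. Put $v_k=\max\{v_k(p),v_k(p')\}$ and $p_s=(1-s)p+sp'$ for $0\le s\le1$. Then $p_s\ge\varepsilon$ and $v_k(p_s)\le v_k$. If two pasts share their last $j\ge0$ symbols, their $p_s$-probabilities of any continuation differ by a factor of at most

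$$\exp\Big(\varepsilon^{-1}\sum_{k\ge j}v_k\Big)\le e^{V/\varepsilon}. \tag{5.5}$$

In particular, a chain with kernel $p_s$ started from any past satisfies (5.4) with $\lambda=\varepsilon e^{-V/\varepsilon}/q$.

For a law $\nu\ge\varepsilon$ on $\mathcal X$, divide $[0,1)$ into $q$ intervals of length $\varepsilon$, followed by $q$ intervals of lengths $\nu(x)-\varepsilon$, in a fixed order of the symbols. Let $J_x(\nu)$ be the union of the two intervals belonging to $x$. Then

$$|J_x(\nu)\cap J_x(\nu')|\ge\varepsilon,\qquad|J_x(\nu)\setminus J_x(\nu')|\le2q\max_y|\nu(y)-\nu'(y)|. \tag{5.6}$$

All chains below use the same independent uniform variables $U_t$. A chain whose conditional law at time $t$ is $\nu$ outputs $x$ if $U_t\in J_x(\nu)$. Prescribing the paths of one or several chains restricts $(U_t)$ to a product set. Given these paths, the $U_t$ are therefore independent and uniform on the corresponding factors.

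**Lemma 5.3** *Let two chains $Y,Y'$ both use the kernel $p_s$ after time $t$. Condition on the path of $Y$, and on $Y'$ up to time $t$. Then the following holds, with $\kappa>0$ depending only on $q,\varepsilon,V$.*

*(i) $Y_{t+j}\ne Y'_{t+j}$ has probability at most $h_j$, where the numbers $h_j$ depend only on $q,\varepsilon,(v_k)$, and $\sum_{j\ge0}h_j\le1/\kappa$.*

*(ii) More than $j$ disagreements occur from time $t$ on with probability at most $(1-\kappa)^j$.*

*(iii) If $v_k=O(k^{-r})$ with $r>1$, a disagreement occurs at or after time $t+j$ with probability $O(j^{1-r})$.*

Proof: This is the coupling argument of Bressaud et al. (1999), applied conditionally on one path. Put $\gamma_k=\min(1-\varepsilon,2qv_k/\varepsilon)$, a nonincreasing sequence. Given $Y$, the variable $U_u$ is uniform on the set that produces $Y_u$. By (5.6), if the last $k$ symbols agree, the next ones disagree with conditional probability at most $\gamma_k$.

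The length of the current agreement thus dominates a Markov chain that starts at 0, jumps from $k$ to 0 with probability $\gamma_k$, and otherwise moves to $k+1$. Disagreements occur only at zeros of this chain. Let $h_j$ be the probability of a zero at time $j$. After a zero, the chain never returns with probability $\prod_k(1-\gamma_k)\ge\exp(-2qV/\varepsilon^2)=:\kappa$. This gives (i) and (ii).

A return after exactly $g$ steps has probability at most $\gamma_{g-1}$. If the $i$-th return occurs at time $j$ or later, one of the first $i$ gaps is at least $j/i$. So the probability in (iii) is at most

$$\sum_{i\ge1}i(1-\kappa)^{i-1}\sum_{g\ge j/i}\gamma_{g-1}=O(j^{1-r}).\qquad\square$$

Let $X^s$ be the chain with kernel $p_s$, started from a fixed past at time $-m$ and run until time $n$.

**Lemma 5.4** *For any function $f$ of the coordinates $1,\dots,n$, and all $\theta>0$ with $s+\theta\le1$ and $(1+\theta/\varepsilon)^{m+n}\le2$,*

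$$\mathbb P[f(X^s)\ne f(X^{s+\theta})]\le C\theta\eta\,\mathbb E[s_f(X^s)],$$

*where $C$ depends only on $q,\varepsilon,V$.*

Proof: Pass from $X^s$ to $X^{s+\theta}$ by changing the kernel at one time point after another. At step $t$ we compare two chains $Y$ and $Y'$. Both use $p_{s+\theta}$ before $t$ and $p_s$ after $t$. At time $t$, the chain $Y$ uses $p_s$ and $Y'$ uses $p_{s+\theta}$. By the choice of $\theta$, $\mathbb P[Y=z]\le2\,\mathbb P[X^s=z]$ for every path $z$.

The two paths coincide unless they disagree at $t$. Given $Y$, this has probability at most $2q\theta\eta/\varepsilon$, by (5.6). Lemma 5.3 gives

$$\mathbb P[Y_u\ne Y'_u\mid Y]\le C\theta\eta\,h_{u-t},\qquad u\ge t. \tag{5.7}$$

Let $Z^u$ follow $Y$ up to and including time $u$, and $Y'$ afterwards. Then $Z^{t-1}=Y'$ and $Z^n=Y$, and $Z^{u-1}$ differs from $Z^u$ at most at $u$. If $f(Y)\ne f(Y')$, there is thus some $u\ge t$ such that $Y_u\ne Y'_u$ and $u$ is sensitive at $Z^u$.

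Given both paths up to time $u$, (5.5) shows that any continuation is at most $e^{V/\varepsilon}$ times as likely for $Y'$ as for $Y$. Together with (5.7) this yields

$$\mathbb P[Z^u=z,\ Y_u\ne Y'_u]\le C\theta\eta\,h_{u-t}\,\mathbb P[Y=z].$$

Consequently

$$\mathbb P[f(Y)\ne f(Y')]\le C\theta\eta\sum_{u\ge t}h_{u-t}\,\mathbb P[u\text{ is sensitive at }X^s].$$

Sum over $t$ and use $\sum_jh_j\le1/\kappa$. □

We apply Lemma 5.4 along a fine partition of $[0,1]$. Lemma 5.2 with $E=\mathcal X^n$ gives the first of the following bounds, and the choice $f(z)=z_u$ gives the second:

$$\mathbb P[1_A(X^0)\ne1_A(X^1)]\le C\eta(\log nS)^{d-1},\qquad\mathbb P[X^0_u\ne X^1_u]\le C\eta. \tag{5.8}$$

The constants do not depend on $m$. As $m\to\infty$, the laws of $X^0$ and $X^1$ on the coordinates $1,\dots,n$ converge to those under $P$ and $P'$. To see this, use Lemma 5.3(i) to compare with chains started from stationary pasts. Any subsequential limit of the joint laws is a coupling as claimed in (i).

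For (ii), let $f=1_A$, $\pi(s)=\mathbb P[X^s\in A]$ and $\Lambda(s)=\log(nS/\pi(s))\ge1$. If $u$ is sensitive at a point outside $A$, it is also sensitive at a point of $A$ that differs only at $u$. By (5.4) the two points have comparable probabilities. Hence $\mathbb E[s_f]\le C\,\mathbb E[1_As_f]$.

Letting $\theta\to0$ in Lemma 5.4 and taking $E=A$ in Lemma 5.2, we get $|\Lambda'(s)|\le C_1\eta\Lambda(s)^d$. If $C_1\eta(2\Lambda(0))^d<1$, then $\Lambda(s)$ stays below $2\Lambda(0)$ on $[0,1]$, and so $|\Lambda(1)-\Lambda(0)|\le C_1\eta(2\Lambda(0))^d$. Let $m\to\infty$ and take $C=2^{d+1}C_1$. This completes the proof of Theorem 3.2. □

### Proof of Theorem 4.1

On $\Omega_n$ both kernels are at least $\varepsilon/2$, and

$$v_k(\hat p)\le v_k(p)+C\eta_n1[k<k_1]. \tag{5.9}$$

Since $a>1$, the product $k_1\eta_n$ is bounded uniformly over $\mathcal P$. So Theorem 3.2 applies to $p$ and $\hat p$, with $V$ bounded and $\eta\le C\eta_n$. □

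### Proof of Theorem 4.2

For $T_n$ as in Definition 2.2, (4.1) gives on $\Omega_n$

$$\mathbb P^*[T_n(X^*)\ne T_n(X^\circ)]\le C\eta_n(\log n)^{bd}.$$

Under (A2) this tends to zero. Under exponential decay it is $O(n^{-c})$. This proves that (ii) implies (i), and the last assertion.

Now suppose that (A2) fails. We find a dependence that the algorithm prunes but that a statistic of bounded depth detects.

*Choice of a word and a sample size.* Put

$$\delta(w)=\max_{u,u',x\in\mathcal X}|P(x|uw)-P(x|u'w)|.$$

Then $|P(x|uw)-P(x|w)|\le\delta(w)$. Along the suffixes of any past $z$, these conditional probabilities converge to $p(x|z)$. Therefore $v_k(p)\le2\sum_{j\ge k}\max_{|w|=j}\delta(w)$. Hence, for some $b$, there are arbitrarily long words $w_0$ with $\delta(w_0)\ge|w_0|^{-b}$.

Among the words ending in $w_0$, let $w$ maximize $P(w)\delta(w)^2$. The maximum exists because $P(w)\le(1-\varepsilon)^{|w|}$. Since $P(w)\le P(w_0)$, we have $\delta:=\delta(w)\ge\delta(w_0)\ge|w|^{-b}$. Fix a large constant $H$ and put

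$$n=\lceil H/(P(w)\delta^2)\rceil,\qquad\mu=nP(w).$$

As $|w_0|\to\infty$ this defines a subsequence $n\to\infty$. Along it, $|w|\le C\log n$ and $\mu=O((\log n)^{2b})$. Moreover

$$\mu\delta^2\ge H,\qquad nP(v)\delta(v)^2\le H+1\quad\text{for every }v\text{ ending in }w. \tag{5.10}$$

Below, the constants $c,C,C_r$ do not depend on $H$.

*Concentration of counts.* Let $\mathcal V$ be the set of words $v$ ending in $w$ with $nP(v)\ge1$. These have length $O(\log n)$, and there are at most $\mu$ of each length. By (5.5), $P(uvx)\ge cP(v)$ for all symbols $u,x$. We claim that for every integer $r\ge1$ and large $n$,

$$\mathbb E|N(uv,x)-nP(uvx)|^{2r}\le C_r(nP(v))^r,\qquad v\in\mathcal V. \tag{5.11}$$

Run two chains from arbitrary pasts for $j$ steps. By Lemma 5.3(iii), their last $\lfloor j/2\rfloor$ symbols agree, except with probability $O(j^{1-a})$. With (5.5) it follows that

$$\mathbb P[E\mid X_{\le0}]\le(1+Cj^{1-a})\,\mathbb P[E]\qquad\text{for }E\in\sigma(X_t,\ t>j). \tag{5.12}$$

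Divide the possible end points of $y=uvx$ into $\lceil\mu\rceil$ consecutive blocks of nearly equal length. Let $M_i$ count the occurrences ending in block $i$. Given the past up to any time in the block, the expected number of later occurrences in it is at most

$$\sum_{j\ge1}(1-\varepsilon)^j+CnP(y)/\mu\le C.$$

The first term accounts for occurrences that overlap the given past, and the second follows from (5.5). Summing over ordered tuples of occurrences gives $\mathbb EM_i^{r}\le C_r\mathbb EM_i$ for every $r$.

By (5.12), the joint law of the $M_i$ with even $i$ is at most twice the product of their laws when $n$ is large. The same holds for odd $i$. For independent centered variables, Rosenthal's inequality states that

$$\mathbb E\Big|\sum\xi_i\Big|^{2r}\le C_r\Big\{\Big(\sum\mathbb E\xi_i^2\Big)^r+\sum\mathbb E|\xi_i|^{2r}\Big\}.$$

Applying it to both groups gives (5.11), because $\mathbb EN(uv,x)=nP(y)+o(1)$.

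*The dependence is pruned.* Put $\beta=(\log n)^{1/4}$. The size of $\mathcal V$ is polylogarithmic. By (5.11) with large $r$, with probability tending to one,

$$|N(uv,x)-nP(uvx)|\le\beta\sqrt{nP(v)}\qquad\text{for all }v\in\mathcal V\text{ and }u,x\in\mathcal X. \tag{5.13}$$

Assume (5.13), and let $v$ end in $w$. First suppose that $nP(v)\ge C_2\beta^2$, where $C_2$ is large. Then, for every $u$, we have $N(uv)\ge cnP(v)$ and

$$|N(uv,x)-N(uv)P(x|v)|\le C\beta\sqrt{nP(v)}+nP(v)\delta(v).$$

Apply (5.3) with $\nu=P(\cdot|v)$, classifying occurrences by the preceding symbol. An occurrence at the start of the sample forms its own class and contributes at most $\log(1/\varepsilon)$. Since $D(\nu'\|\nu)\le\varepsilon^{-1}\sum_x(\nu'(x)-\nu(x))^2$, we get from (5.10) that $\Delta_{uv}\le C(\beta^2+H)$.

Next suppose that $nP(v)<C_2\beta^2$. One additional symbol changes a probability by a bounded factor, so $v$ has a suffix $v'\in\mathcal V$ with $nP(v')<C_2\beta^2$. By (5.13), $N(v)\le N(v')\le C\beta^2$. Now (5.3) with uniform $\nu$ gives $\Delta_{uv}\le N(v)\log q\le C\beta^2$.

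In both cases $\Delta_{uv}<K\log n$ for large $n$. No word that extends $w$ into the past is retained. Hence $\hat p(\cdot|z)$ is the same for all pasts $z$ ending in $w$.

*The dependence is detected.* Choose $u,u',x$ with $P(x|uw)-P(x|u'w)=\delta$. Let $c_2>0$ be a constant such that $P(uw),P(u'w)\ge2c_2P(w)$. Let $A_n$ be the set of samples whose counts satisfy

$$N(uw),\,N(u'w)\in[c_2\mu,2\mu],\qquad\frac{N(uw,x)}{N(uw)}-\frac{N(u'w,x)}{N(u'w)}\ge\frac\delta2 .$$

This event is determined by four counts truncated at a polylogarithmic level. So its indicator has bounded depth. It holds if all counts $N(uw,\cdot)$ and $N(u'w,\cdot)$ are within $c\mu\delta$ of $n$ times their probabilities. By (5.10), (5.11) and Chebyshev's inequality, $P(A_n)\ge1-C/H$.

Now assume (5.13) for the data. Under $\hat P$, the symbols following the successive occurrences of $uw$ are independent and identically distributed. The same is true for $u'w$, with the same law. On $A_n$, one of the two centered counts of $x$ reaches $c_2\mu\delta/4$ in absolute value within $2\mu$ steps. Kolmogorov's inequality gives $\hat P(A_n)\le C/(\mu\delta^2)\le C/H$.

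For large $H$ we conclude that $P(A_n)-\hat P(A_n)\ge1/2$ with probability tending to one along the subsequence. Put $A_n=\emptyset$ for other $n$. Then (i) fails for $T_n=1_{A_n}$. □

### Proof of Theorem 4.3

Fix data in $\Omega_n$. Call a quantity *negligible* if it is $O((\log n)^{-r})$ for every $r$. By (A2), $\eta_n$ is negligible. By (5.9), both kernels satisfy $v_k\le C_rk^{-r}$ for every $r$, uniformly in $n$. We use the construction in the proof of Theorem 3.2, with $\varepsilon/2$ in place of $\varepsilon$.

Let $Y$ and $Y'$ be the chains with kernels $p$ and $\hat p$, started at time $-m$. It suffices to prove the bound for them, uniformly in $m$. Let $\tilde Y,\tilde Y'$ be the chains obtained when $U_t$ is replaced by an independent copy, and put

$$G_t=\{T_n(\tilde Y')-T_n(Y')\}-\{T_n(\tilde Y)-T_n(Y)\}.$$

The Efron-Stein inequality states that $\operatorname{Var}(T_n(Y')-T_n(Y))\le\frac12\sum_t\mathbb EG_t^2$. By (B1), $|G_t|$ is at most $(\log n)^b$ times the number of symbols changed in the two chains. This number has a bounded fourth moment by Lemma 5.3(ii). Hence

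$$\mathbb EG_t^2\le C(\log n)^{2b}\,\mathbb P[G_t\ne0]^{1/2}.$$

By Lemma 5.3(iii), the terms with $t\le0$ add up to $O((\log n)^{2b})$. It remains to show that $\mathbb P[G_t\ne0]$ is negligible, uniformly in $1\le t\le n$.

Fix $r$. Put $W=[t,t+\log n]\cap\{1,\dots,n\}$ and $j_0=\lceil r\kappa^{-1}\log\log n\rceil$. Except with probability $O((\log n)^{-r})$, the following holds on the coordinates $1,\dots,n$:

- the replacement changes neither chain outside $W$, by Lemma 5.3(iii);
- $Y=Y'$ and $\tilde Y=\tilde Y'$ on $W$, by (5.8);
- $Y$ and $\tilde Y$ differ in at most $j_0$ places, by Lemma 5.3(ii).

Then either nothing changes, or both chains undergo the same edit $e$. This edit writes given symbols at places $t=t_1<\dots<t_j$ in $W$, where $j\le j_0$. Write $z^e$ for the edited sequence and put $F_e(z)=T_n(z^e)-T_n(z)$. In this case $G_t=F_e(Y')-F_e(Y)$.

For fixed $e$, the function $F_e$ is a sum of at most $j_0$ increments with some inputs held constant. By (B1) and (5.8),

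$$\mathbb P[F_e(Y)\ne F_e(Y')]\le Cj_0\eta_n(\log n)^{bd}. \tag{5.14}$$

To sum over $e$, condition on paths $Y,Y'$ that agree on $W$. By (5.6), each $U_u$ with $u\in W$ is uniform on a set of measure at least $\varepsilon/2$, contained in the set that produces $Y_u$. Using (5.6) again, the conditional probability that $\tilde Y=Y^e$ is at most

$$\omega(e)=\prod_{i=2}^jCv_{t_i-t_{i-1}-1}.$$

Since $\sum_kv_k$ is bounded, $\sum_e\omega(e)\le C^{j_0}$, which is at most a power of $\log n$. By (5.14),

$$\mathbb P[G_t\ne0]\le O((\log n)^{-r})+C^{j_0}j_0\eta_n(\log n)^{bd}=O((\log n)^{-r}).$$

As $r$ was arbitrary, the proof is complete. □

### Proof of Theorem 4.4

The upper bound follows from (4.1) and $\mathbb P[\Omega_n^c]=O(n^{-1/10})$.

For the lower bound let $\mathcal X=\{-1,1\}$, $k=\lceil3\log_2n\rceil$ and $\eta=c_0\min(k^{-a},k^{1-d})$, where $c_0>0$ is small. For a function $\phi:\mathcal X^k\to\{-1,1\}$ define a kernel of order $k+1$ by

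$$p_\phi(x|uw)=\tfrac12\big(1+\eta\,xu\,\phi(w)\big),\qquad u\in\mathcal X,\ w\in\mathcal X^k.$$

For large $n$ its stationary law $P_\phi$ belongs to $\mathcal P$. Since $\sum_up_\phi(x|uw)=1$, words of length $k+1$ are uniformly distributed under $P_\phi$. The signs

$$\xi_t(y)=y_t\,y_{t-k-1}\,\phi(y_{t-k},\dots,y_{t-1}),\qquad k+2\le t\le n,$$

are independent under $P_\phi$, with mean $\eta$.

*An event that detects the bias.* We use a read-once amplification of the kind in O'Donnell and Wimmer (2007) and Amano (2009). Put $\ell=\lfloor(\log_2n)/(2d)\rfloor$. An event of level 1 states that $\ell$ consecutive signs equal 1. An event of level $i+1$ states that none of $M_i$ events of level $i$, on disjoint sets of signs, occurs. Let $\pi_i(\eta)$ be the probability at level $i$ when the signs are independent with mean $\eta$. Then

$$\pi_1(\eta)=2^{-\ell}(1+\eta)^\ell,\qquad\pi_{i+1}(\eta)=(1-\pi_i(\eta))^{M_i}.$$

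Take $M_i$ to be the least integer that makes $\pi_{i+1}(0)\le2^{-\ell}$ if $i+1<d$, and $\pi_d(0)\le1/2$ if $i+1=d$. Then $\pi_i(0)\in[2^{-\ell-1},2^{-\ell}]$ for $i<d$, and $\pi_d(0)\in[1/4,1/2]$. The construction uses at most $\ell(C\ell2^\ell)^{d-1}\le n-k-1$ signs.

Put $g_i=|\log(\pi_i(\eta)/\pi_i(0))|$, so that $g_1\asymp\ell\eta$. As long as $g_i\le1$,

$$g_{i+1}=|\log\pi_{i+1}(0)|\,\Big|\frac{\log(1-\pi_i(\eta))}{\log(1-\pi_i(0))}-1\Big|\asymp|\log\pi_{i+1}(0)|\,g_i .$$

For small $c_0$, induction gives $g_i\le1$ and $g_i\asymp\ell^i\eta$ for $i<d$, and then $g_d\asymp\ell^{d-1}\eta\asymp r_n$. Let $A_\phi\subseteq\mathcal X^n$ be the event of level $d$ or its complement, whichever is favored by the bias. Its probabilities $\pi_\eta$ and $\pi_0$ under biased and unbiased signs satisfy

$$\pi_\eta-\pi_0\ge c\,r_n. \tag{5.15}$$

An event of level 1 depends on $k+1+\ell$ symbols, so it is an OR of at most $2^{k+1+\ell}$ terms. An event of level 2 is then the complement of an OR of terms, and has depth 2. Each further level adds one to the depth. Thus $A_\phi\in\mathcal C(d,n^6)$ for large $n$.

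*No scheme reproduces it.* Draw $\phi$ uniformly at random, and then the data from $P_\phi$. Let $\mathcal D$ be the set of words of length $k$ in the data. The likelihood depends on $\phi$ only through its values on $\mathcal D$. Given the data, the other values of $\phi$ are therefore independent fair signs.

Let $E$ be the set of $y\in\mathcal X^n$ that contain a word from $\mathcal D$, or contain some word of length $k$ twice. Then $E\in\mathcal C(2,n^6)$ for large $n$. Since $\eta k\le1$,

$$P_\phi(E)\le2n^2\big((1+\eta)/2\big)^k\le2e/n.$$

For a fixed $y\notin E$, the signs $\xi_t(y)$ involve values of $\phi$ at distinct words outside $\mathcal D$. Given the data they are independent and fair, so $y\in A_\phi$ has conditional probability $\pi_0$. For any scheme $\hat Q$ it follows that $\mathbb E\hat Q(A_\phi\setminus E)\le\pi_0$. Testing with both $A_\phi$ and $E$, we obtain

$$2\,\mathbb E\rho(\hat Q,P_\phi)\ge\mathbb E\big[P_\phi(A_\phi)-\hat Q(A_\phi)+\hat Q(E)-P_\phi(E)\big]\ge\pi_\eta-\pi_0-2e/n .$$

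By (5.15) this is at least $c\,r_n$ for large $n$. The supremum over $\mathcal P$ is at least the average over $\phi$. □
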